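# On the Optimal Round Complexity of Quantized Serverless SGD below One Bit per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. combined local stochastic gradients with quantization on serverless networks, assuming smoothness, gradient variance $\sigma^2$ and average heterogeneity $\kappa^2$. Their messages have more than one bit per coordinate. Later methods accept links of $B\ll d$ bits per round, but their round counts contain a term linear in the compression ratio $\omega=d/B$. We show that this linear cost is not optimal under the original assumptions, and we determine what replaces it. Let $M$ workers each compute $K$ stochastic gradients per round, and put $T=L\Delta/\epsilon^2$, $\beta=\kappa^2/\epsilon^2$ and $\nu=\sigma^2/(K\epsilon^2)$. On a ring, in high dimension and for $\beta\gtrsim1/M$, the number of rounds needed to reach an $\epsilon$-stationary point is, up to logarithms,
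$$
T\Big[\min\{1,\beta\}M+\sqrt\nu+\frac{\nu}{M}+\min\Big\{\omega,\ \omega\beta+\sqrt{\omega(\beta M+\nu)}\Big\}\Big].
$$
We prove corresponding upper and lower bounds on every connected graph. In our algorithm, workers recover each model update exactly from a short hash and their own gradient. The lower bound holds for all randomized algorithms and all encodings of messages.

## I. Introduction

Training without a central server spreads the traffic over many links, but each link still has limited capacity. The two usual remedies are to compute several gradients between messages and to quantize the messages. Wu et al. [1] combine both in Quantized Parallel Restarted SGD (QPRSGD).

Their gossip theorem states the rate $O(1/(K\sqrt{NM})+1/N)$ after $N$ rounds. It has two restrictions. First, $K$ must stay below a threshold that does not grow with $N$ or $M$. The rate cannot hold uniformly in $K$, because $1/\sqrt{NKM}$ is a lower bound [3]. Second, the QSGD quantizer [2] must have more than $\sqrt d$ levels, and each message is longer than $d$ bits.

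Later work removes the second restriction [4]–[7]. All of these guarantees pay at least $\omega=d/B$ rounds for each of the $T$ descent steps on a ring. This is the time needed to send one bit per coordinate. In restricted classes of algorithms, that price is known to be necessary when the local objectives are unrelated [7], [8]. However, [1] assumes that the local gradients are close on average. We ask for the best guarantee under that assumption.

| Reference | Heterogeneity | Bandwidth term on a ring | Scope of lower bound |
|---|---|---|---|
| QPRSGD [1] | bounded | requires $\omega<1$ | none |
| MoTEF [5], CED-EF [6] | arbitrary | at least $T\omega$ | none |
| Leon SGD [7] | arbitrary | $T\omega$ | zero-respecting methods with sparsification |
| **This paper** | bounded | $T\min\{\omega,\ \omega\beta+\sqrt{\omega(\beta M+\nu)}\}$ | all randomized methods and codes |

*Table I. Rounds caused by limited bandwidth, with logarithms omitted.*

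Our contributions are the following.

- We give an algorithm that keeps a common sequence of iterates using about $\theta$ bits per coordinate and step, where $\theta\epsilon^2$ is the mean squared error of the workers' minibatch gradients. This improves the linear dependence on $\omega$ by a polynomial factor when $\beta\ll1$ and $\beta M+\nu\ll\omega$ on a ring.
- Heterogeneity is bounded only on average, so some workers need many more bits than others. We give a repair schedule that serves all lagging workers at once, even when they miss different steps.
- We prove a lower bound that matches up to logarithms on rings, hypercubes and bounded-degree expanders. On general graphs, the two bounds involve the same graph quantity.

Section II reviews related work and Section III fixes the model. Section IV presents the algorithms and the main result, Theorem 3. Section V concludes. Deferred proofs are in the Appendix.

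## II. Related Work

**Parameter Server.** Huang et al. [8] prove lower bounds linear in the compression parameter, for a worst-case compressor and unrestricted heterogeneity. Patel et al. [9] give lower bounds under bounded average heterogeneity, for zero-respecting algorithms with unlimited messages.

**All-Reduce.** Tyurin and Richtárik [10] aggregate along spanning trees and observe that, for identical objectives, only a subset of nearby workers should take part. The closest work is by Tyurin [7], who characterizes bandwidth-limited training through minimum cuts when the objectives are either identical or arbitrary. He leaves lower bounds for general algorithms and compressors open. We use the subset and tree ideas of these papers, and treat the range between their two cases.

**Gossip.** Lu and De Sa [11] study optimal rates without compression. CHOCO-SGD [4], MoTEF [5] and CED-EF [6] accept $\delta$-contractive compressors, and their round bounds grow at least linearly in $1/\delta$. A compressor with $B$-bit outputs has $\delta=O(B/d)$ [12].

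**Coding with Side Information.** Decoding a hash with the help of correlated data goes back to Slepian and Wolf [13]. Braverman and Rao [14] showed that two parties can agree on a sample by exchanging roughly as many bits as the divergence between their distributions. Our code is their idea, in the Poisson form of Li and El Gamal [15] and Li and Anantharam [16]. Side information has also been used in distributed mean estimation [17], [18] and federated learning [19]. The code itself is therefore not new. Our contributions are the network protocol, its round complexity and the lower bound.

## III. Preliminary

**Problem Setting.** The workers are the vertices of a connected graph with $M\ge2$ vertices and maximum degree $D$. They minimize $F=\frac1M\sum_m F_m$ over $\mathbb R^d$. Worker $m$ has an unbiased oracle $g_m(x,\xi)$ for $\nabla F_m(x)$, with an independent seed $\xi$ for each call. We keep the regularity conditions of [1].

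**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$. For all $x$ and $m$,
$$
\mathbb E\|g_m(x,\xi)-\nabla F_m(x)\|^2\le\sigma^2,\qquad \frac1M\sum_{j=1}^M\|\nabla F_j(x)-\nabla F(x)\|^2\le\kappa^2 .
$$

**Communication Model.** In one round, each worker makes up to $K$ successive oracle calls at points of its choice, and then sends $B$ bits to each neighbor. Algorithms know the graph and the parameters, and they share random coins. Local arithmetic is not charged.

A run ends when a worker announces a point $\hat x$, with ties broken by index. Consider the algorithms that guarantee $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ under Assumption 1. We write $N^*$ for the infimum of their worst-case expected numbers of rounds.

**Definition and Notation.**

- $T=L\Delta/\epsilon^2$, $\beta=\kappa^2/\epsilon^2$, $\nu=\sigma^2/(K\epsilon^2)$ and $\omega=d/B$.
- $\Lambda=\lceil\log_2(dMT)\rceil$ and $\lambda=\lceil\log_2(M+\omega)\rceil\le\Lambda$. We always assume $T\ge2$ and $B\ge\Lambda$.
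- $\mathcal B(m,r)$ is the set of workers within $r$ hops of $m$, and $V(r)=\max_m|\mathcal B(m,r)|$.
- The *pool* of integer radius $r\ge1$ is a ball $\mathcal A$ with $n=V(r)$ workers, together with a breadth-first spanning tree.
- $c$ and $C$ denote positive absolute constants, which may change from line to line.

## IV. Quantized SGD under Bounded Heterogeneity

Both algorithms below implement the recursion
$$
x_0=0,\qquad x_{t+1}=x_t-\hat g_t/L,\qquad 0\le t<J:=\lceil8T\rceil. \tag{1}
$$
They announce $x_t$ for a uniformly random $t<J$, replaced by $0$ if its norm exceeds $2J^2\epsilon/L$. The following standard lemma, proved in Appendix A, allows for rare transmission failures.

**Lemma 1.** Suppose an ideal run of (1) satisfies $\mathbb E\|\hat g_t-\nabla F(x_t)\|^2\le\epsilon^2/4$ for all $t$. Then $\sum_t\mathbb E\|\hat g_t\|^2\le2J\epsilon^2$. Any implementation that uses the above output rule, and coincides with the ideal run with probability at least $1-J^{-6}$, satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

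### A. All-Reduce Paradigm

#### 1) Model Design

We begin with a finite-precision version of minibatch SGD on a tree [7], [10]. It handles the cases in which side information does not help.

- **(Compute):** each pool worker averages $b=\max\{1,\lceil32\sigma^2/(n\epsilon^2)\rceil\}$ stochastic gradients at $x_t$.
- **(Quantize):** it rounds the average to the nearest point of $\frac{\epsilon}{2\sqrt d}\mathbb Z^d$.
- **(Aggregate):** the integer coordinates are summed up the tree modulo $\lceil9\sqrt d\,MJ^4\rceil$, and the sums are sent back down.
- **(Update):** each worker takes the residues of least absolute value and rescales them to obtain the average $\hat g_t$.

#### 2) Theoretical Analysis

**Theorem 1.** If $V(r)\ge\min\{1,32\beta\}M$, this algorithm attains $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ in
$$
O\big(T\,[\,r+\nu/V(r)+\omega\Lambda\,]\big)
$$
rounds.

*Proof.* In the ideal run, the sums are taken over the integers. The bias of the pool gradient is $\sum_m(\mathbf 1_{m\in\mathcal A}/n-1/M)(\nabla F_m-\nabla F)$. By Cauchy–Schwarz, its squared norm is at most $\kappa^2(M-n)/n\le\epsilon^2/32$. The sampling variance is at most $\epsilon^2/32$, and rounding moves the average by at most $\epsilon/4$. Hence the root mean square error is at most $\epsilon/2$.

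By Lemma 1 and Markov's inequality, all $\|\hat g_t\|$ are at most $2J^4\epsilon$ with probability at least $1-J^{-6}$. Then every integer sum has absolute value at most $4\sqrt dMJ^4$ and is recovered from its residue. Lemma 1 gives the accuracy.

A residue has $O(\Lambda)$ bits, so pipelining over the coordinates takes $O(r+\omega\Lambda)$ rounds per step. Computing takes $O(1+\nu/n)$ rounds. ∎

### B. Side-Information Paradigm

#### 1) Model Design

When the workers' gradients are close, each worker almost knows the next update already. It only needs enough bits to identify the exact update chosen by another worker.

Fix a pool and put
$$
\theta=\frac{\beta M}{V(r)}+\frac{\nu}{r}.
$$
Let $g_m^t$ be the average of $Kr$ stochastic gradients of worker $m$ at $x_t$.

**Codebooks.** For each step $t$, the workers share an independent Poisson process $\{(v_i,s_i)\}$ on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. Its points are the *codewords*. Let $p_g$ be the density of $\mathcal N(g,\frac{\epsilon^2}{8d}I)$. A worker holding $g$ lists the codewords in increasing order of the score $s_i/p_g(v_i)$.

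**Hashes.** Time is divided into *slots*. For each step, codeword and slot, the workers share an independent uniform string of $\ell$ bits, where
$$
\ell=2\big\lceil 1+72\,d\theta+\log_2(20MJ^{13})\big\rceil .
$$

**Clusters.** The top cluster is the tree on $\mathcal A$. A cluster with at least two vertices is split into a centroid and the components left by removing it. It has at most $D+1$ children, each of at most half its size. Thus the hierarchy has depth at most $\log_2M$, and its leaves are single workers.

Worker $m$ has a counter $t_m$, initially zero, and knows $x_0,\dots,x_{t_m}$. For a cluster $I$, write $t(I)=\max_{m\in I}t_m$. Worker $m$ is *lagging* if $t_m<t(\mathcal A)$. A slot consists of four operations.

- **(Compute):** each worker computes $g_m^{t_m}$ if it has not yet done so.
- **(Lead):** let $t=t(\mathcal A)$. If at least $n/2$ workers have $t_m=t$, one of them is chosen uniformly as leader. It selects the first codeword on its list, takes its vector as $\hat g_t$, forms $x_{t+1}$ and increments its counter.
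- **(Repair):** for each cluster $I$ and each child $I'$ with $t(I')<t(I)$, a worker attaining $t(I)$ broadcasts within $I$ the current slot's hash of the codeword selected at step $t(I')$.
- **(Decode):** a lagging worker in its $j$-th slot of waiting for step $t_m$ scans the first $2^{j\ell/2}$ codewords on its own list. It accepts the first one that matches the $j$ hashes from these slots, if there is one. It then forms the next iterate and increments its counter.

The leader of step $J-1$ announces the output. If this has not happened after $10J^7$ slots, the root announces $0$.

#### 2) Theoretical Analysis

The first lemma is a Gaussian case of the Poisson matching lemma [15], [16]. Appendix B contains a proof.

**Lemma 2.** The vector of the first codeword on the list of $g$ has density $p_g$. Its position $\mathrm{rk}$ on the list of $g'$ satisfies
$$
\mathbb E\log_2\mathrm{rk}\le1+12\,d\,\|g-g'\|^2/\epsilon^2 .
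$$

Different lagging workers may need different steps. The next lemma shows that they do not delay one another.

**Lemma 3.** In every slot, every lagging worker $m$ receives the current hash for step $t_m$. A slot takes $O(D\log M\,(r+\omega\theta))$ rounds.

*Proof.* Let $I$ be the smallest cluster that contains $m$ and has $t(I)>t_m$. It exists because $m$ is lagging, and it is not a leaf. Its child $I'$ containing $m$ has $t(I')=t_m$. Hence the required hash is broadcast in $I$.

Computing takes $r$ rounds. A count, a maximum or a uniform selection on a subtree takes $O(r)$ rounds, since its diameter is at most $2r$ and the numbers have $O(\Lambda)$ bits. A pipelined broadcast of a hash takes $O(r+\ell/B)=O(r+\omega\theta)$ rounds. Clusters of equal depth are disjoint and work in parallel. Each performs $O(D)$ such operations. ∎

**Theorem 2.** If $\theta\le1/16$, this algorithm attains $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ in an expected number of rounds
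$$
O\Big(D\log M\cdot T\Big[r+\omega\Big(\frac{\beta M}{V(r)}+\frac\nu r\Big)\Big]\Big).
$$

*Proof.* In the ideal run there is no time limit, and a worker accepts exactly when the correct codeword is among those it scans. This run does not depend on the hashes. Index the minibatch seeds by $(m,t)$, so that $g_m^t$ is defined even if worker $m$ never reaches step $t$.

*Accuracy.* Condition on the seeds, codebooks and leaders of the steps before $t$. These determine $x_t$ and the set from which the leader of step $t$ is drawn. Assumption 1 gives
$$
\frac1n\sum_{m\in\mathcal A}\mathbb E\|g_m^t-\nabla F(x_t)\|^2\le\frac{\kappa^2M}{n}+\frac{\sigma^2}{Kr}=\theta\epsilon^2 .
$$
The leader is uniform on at least half of the pool, so its gradient $g_*^t$ has mean squared error at most $2\theta\epsilon^2$. By Lemma 2,
$$
\mathbb E\|\hat g_t-\nabla F(x_t)\|^2\le2\theta\epsilon^2+\epsilon^2/8\le\epsilon^2/4 .
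$$
We also have $\frac1n\sum_{m\in\mathcal A}\mathbb E\|g_m^t-g_*^t\|^2\le6\theta\epsilon^2$.

*Duration.* Let $\mathrm{rk}_{m,t}$ be the position of the selected codeword on the list of worker $m$. This worker waits for step $t$ during at most $j_{m,t}=1+(2/\ell)\log_2\mathrm{rk}_{m,t}$ slots. By Lemma 2,
$$
\frac1n\sum_{m\in\mathcal A}\mathbb Ej_{m,t}\le1+\frac2\ell(1+72d\theta)\le2 .
$$
Exactly $J$ slots have a leader. In every other slot, more than $n/2$ workers are waiting. Hence the number of slots is at most $J+\frac2n\sum_{m,t}j_{m,t}$, whose expectation is at most $5J$.

*Failures.* The ideal run exceeds $10J^7$ slots with probability at most $J^{-6}/2$. Given the ideal run, a scan with $j$ hashes has a false match with probability at most $2^{j\ell/2}2^{-j\ell}\le2^{-\ell/2}$. There are at most $10MJ^7$ scans before the time limit, so the probability of any false match is at most $J^{-6}/2$.

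Lemma 1 now gives the accuracy of the real run. Its expected number of slots is at most $5J+J^{-6}\cdot10J^7=15J$. Lemma 3 completes the proof. ∎

### C. Optimal Round Complexity

For fixed $\nu$ and $\omega$, let $\tau(\beta)$ be the least integer $r\ge1$ such that
$$
\text{(a) }V(r)\ge\min\{1,\beta\}M,\qquad
\text{(b) }rV(r)\ge\nu,\qquad
\text{(c) }r\ge\omega\min\Big\{1,\frac{\beta M}{V(r)}+\frac\nu r\Big\}. \tag{2}
$$
These conditions say that $r$ rounds suffice to reach a representative set of workers, to collect enough samples, and to agree on a step.

**Theorem 3 (main result).** There are absolute constants $c_0,c,C>0$ such that, on every connected graph,
$$
N^*\le C\,D\Lambda\cdot T\,\tau(32\beta).
$$
If moreover $\min\{1,\beta\}M\ge C$, $T\ge C\lambda^2$ and $d\ge\big(MKT(1+\omega)(1+\nu)\big)^C$, then
$$
N^*\ge\frac{c}{D\lambda^3}\cdot T\,\tau\big(c_0\min\{1,\beta\}\big).
$$

*Proof.* For the upper bound, take $r=\tau(32\beta)$. If $\theta\le1/16$, then (c) gives $\omega\theta\le r$, and Theorem 2 applies. Otherwise (c) gives $\omega\le16r$, and Theorem 1 applies by (a) and (b).

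The lower bound is proved in Appendix C. We outline the idea here. The objective is a sequence of locks, each a short chain of hidden directions. A worker sees each direction with a small *tag* added that identifies its neighborhood. Using the direction puts the tag into the next query.

A query can carry the tags of only a few neighborhoods in the sense tested by the lock. The next tag can therefore be twice as large without violating smoothness or average heterogeneity. After logarithmically many doublings, the tag is large enough to hide the exit of the lock.

Small tags cannot be removed in time, because all nearby workers share them. Larger tags identify single workers, and removing a tag of size $a$ requires receiving about $a^2d$ bits. The point at which these two obstacles meet gives condition (c). ∎

Below, $\tilde\Theta$ hides powers of $\Lambda$, and the hypotheses of the lower bound are in force.

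**Corollary 3.1.** On a ring,
$$
N^*=\tilde\Theta\Big(T\Big[\min\{1,\beta\}M+\sqrt\nu+\frac\nu M+\min\big\{\omega,\ \omega\beta+\sqrt{\omega(\beta M+\nu)}\big\}\Big]\Big).
$$

**Corollary 3.2.** On graphs whose degree and diameter are polylogarithmic in $M$,
$$
N^*=\tilde\Theta\Big(T\Big[1+\frac\nu M+\min\big\{\omega,\ \omega\beta+\sqrt{\omega\nu}\big\}\Big]\Big).
$$

*Proof of both.* Each condition in (2) is monotone in $r$, so $\tau$ is the largest of three thresholds. On a ring, $1/V(r)\asymp1/r+1/M$. In the second case, $V(r)\le M$, with equality once $r$ reaches the diameter. Solving the three conditions gives the brackets. Each bracket changes by a constant factor when $\beta$ is replaced by $32\beta$ or by $c_0\min\{1,\beta\}$. ∎

**Impact of the Bandwidth.** Let $\beta M$ be a large constant, $\nu\le1$ and $1\le\omega\le M^2$. A ring then needs $\tilde\Theta(T\sqrt\omega)$ rounds, against at least $T\omega$ in the earlier guarantees. On a hypercube with $\nu\le\beta\le1$, compression by a factor of up to $1/\beta$ costs only logarithms.

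**Effect of $K$.** Local computation reduces the cost of quantization itself. The term $T\sqrt{\omega\nu}$ equals $L\Delta\sigma\sqrt{\omega/K}/\epsilon^3$. It falls with $K$ because more accurate local gradients are better side information.

**Linear Speedup.** Take the whole network as the pool, and let $r$ be its radius. Theorem 1 corresponds to the rate
$$
O\Big(\sqrt{\frac{L\Delta\sigma^2}{NKM}}+\frac{L\Delta(r+\omega\Lambda)}{N}\Big).
$$
Thus linear speedup holds for every $K$, with no condition linking the quantizer to the spectral gap.

**Limitations.** The improvement over $T\omega$ requires $\kappa<\epsilon$. The corollaries show that this is unavoidable on their graphs. Encoding and decoding may take exponential arithmetic time, although all oracle calls are counted. On irregular graphs, the two values of $\tau$ in Theorem 3 may be far apart, and we do not determine the dependence on $D$. The noisy hard instances use general unbiased oracles, which need not be gradients of sample losses.

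## V. Conclusion

Under the assumptions of [1], the cost of quantization depends on how much the workers disagree, and it can be far below one bit per coordinate and step. We determined the resulting round complexity up to logarithms on rings and on graphs of small degree and diameter. It remains open whether a polynomial-time code attains the same bounds, and what the answer is on graphs of large degree.

## Appendix

### A. Proof of Lemma 1

Put $e_t=\hat g_t-\nabla F(x_t)$. Smoothness gives
$$
F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{2L}+\frac{\|e_t\|^2}{2L}.
$$
Hence $\frac1J\sum_t\mathbb E\|\nabla F(x_t)\|^2\le2L\Delta/J+\epsilon^2/4\le\epsilon^2/2$. It follows that $\sum_t\mathbb E\|\hat g_t\|^2\le2J\epsilon^2$ and $\mathbb E\|x_t\|^2\le2J^2\epsilon^2/L^2$.

The ideal output is thus replaced by $0$ with probability at most $1/(2J^2)$. Since $\|\nabla F(0)\|^2\le2L\Delta\le J\epsilon^2/4$, this adds at most $\epsilon^2/8$. Every announced point has gradient norm at most $3J^2\epsilon$. As $J\ge16$, failures add at most $9\epsilon^2/J^2\le\epsilon^2/8$. ∎

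### B. Proof of Lemma 2

The map $(v,s)\mapsto(v,s/p_g(v))$ sends the codebook to a Poisson process with intensity $p_g(v)\,dv\,dt$. So the least score $t$ is exponential with mean one, and its vector $v$ is independent of $t$ and has density $p_g$.

Given $(v,t)$, the other codewords form a Poisson process with Lebesgue intensity on the region of larger $g$-score. The selected codeword has $g'$-score $tp_g(v)/p_{g'}(v)$. The region of smaller $g'$-score has exactly this volume. Therefore
$$
\mathbb E\,\mathrm{rk}\le1+\int\frac{p_g^2}{p_{g'}}=1+\exp\big(8d\|g-g'\|^2/\epsilon^2\big).
$$
Jensen's inequality gives the claim. ∎

### C. Proof of the Lower Bound in Theorem 3

Chains of hidden directions, random embeddings and smooth progress indicators come from [20], [3]. Tracking which calls can influence a query follows [21]. The tags and the reusable locks are the additional ingredients.

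Fix integers $R\ge0$, $1\le H\le\lambda$ and $P\ge1$, to be chosen in part 5. Time is divided into $P$ *epochs* of $R+1$ rounds. We may assume that each worker makes exactly $K$ calls per round, so there are $Q=MKP(R+1)$ calls. Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

#### 1) Tags

**Lemma 4.** For each integer $R\ge0$, there are a Euclidean space $W$ with $\dim W\le M(M+1)$, unit vectors $\phi_m\in W$ and orthogonal projections $\Pi_m$ with the following properties. First, $\sum_m\Pi_m\preceq V(9\lambda R)\,I$. Second, every $w=\sum_{j\in\mathcal B(m,R)}b_j\phi_j$ satisfies
$$
\Pi_mw=w,\qquad\|w\|\ge\tfrac12\Big|\sum_jb_j\Big| .
$$

*Proof.* For $R=0$, take the standard basis of $\mathbb R^M$ and its coordinate projections.

For $R\ge1$, we use [22, Lemma 3.1]. It states that, for each $\delta>0$, a finite metric space has a random partition into parts of diameter at most $\delta$ with the following property. For all $m$ and $0<t\le\delta/8$, the ball $\mathcal B(m,t)$ lies in one part with probability at least $(|\mathcal B(m,\delta/8)|/|\mathcal B(m,\delta)|)^{16t/\delta}$.

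With $\delta=8\lambda R$ and $t=R$, this probability is at least $M^{-2/\lambda}\ge1/4$. By Carathéodory's theorem, a distribution on $M+1$ partitions preserves these $M$ probabilities.

Give $W$ one coordinate for each pair $(\mathcal P,X)$, where $\mathcal P$ is one of these partitions and $X\in\mathcal P$. This coordinate of $\phi_m$ is $\sqrt{\Pr(\mathcal P)}\,\mathbf 1_{m\in X}$. Let $\Pi_m$ keep the coordinates for which $X$ meets $\mathcal B(m,R)$. A coordinate is kept by at most $V(\delta+R)\le V(9\lambda R)$ workers. Finally,
$$
\|w\|^2=\mathbb E\sum_{X\in\mathcal P}\Big(\sum_{j\in X\cap\mathcal B(m,R)}b_j\Big)^2\ge\frac14\Big(\sum_jb_j\Big)^2. \qquad∎
$$

#### 2) The lock

A lock has stages $i=1,\dots,H$. Each stage is either *wide*, with $R_i=R$, or *narrow*, with $R_i=0$. Apply Lemma 4 with radius $R_i$ to obtain $W_i,\phi_m^i,\Pi_m^i$. Put
$$
Z_i=V(9\lambda R_i),\qquad a_i=2^{i-H}/160 .
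$$
The variables of the lock are $y_i=(z_i,w_i)\in\mathbb R\times W_i$ and a *key* $k\in\mathbb R$. Each has norm less than $40$.

On $(-50,50)^{H+1}$, define
$$
f(\zeta)=-\sum_{i=1}^{H+1}\Gamma(\zeta_{i-1})(\zeta_i+50),\qquad\zeta_0=1.
$$
Then $|f|\le CH$, $-C\le\partial_if\le-\Gamma(\zeta_{i-1})$ and $\|\nabla^2f\|\le C$. The reference lock is $\Phi_0=f(z_1,\dots,z_H,k)$.

For $2\le i\le H$, let $v_i=(w_{i-1},w_i)$ and $\hat\Pi_m^i=\Pi_m^{i-1}\oplus\Pi_m^i$. Let $v_{H+1}=w_H$ and $\hat\Pi_m^{H+1}=\Pi_m^H$. Define *gates* by $\chi_{m,1}=1$ and
$$
\chi_{m,i}=\Gamma\Big(\frac{20\|v_i\|}{a_{i-1}}\Big)\,\Gamma\Big(\frac{2\|\hat\Pi_m^iv_i\|^2}{\|v_i\|^2}\Big),\qquad2\le i\le H+1,
$$
with value zero at $v_i=0$. Worker $m$ uses the lock $\Phi_m=f(\hat z)$, where
$$
\hat z_i=z_i+a_i\chi_{m,i}\langle\phi_m^i,w_i\rangle\quad(i\le H),\qquad\hat z_{H+1}=(1-\chi_{m,H+1})k .
$$
Note that $|\hat z_i-z_i|\le1/4$ for $i\le H$. The next two lemmas use only $\|\phi_m^i\|\le1$ and $\sum_m\Pi_m^i\preceq Z_iI$.

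**Lemma 5.** The function $\Phi_m$ and its first two derivatives are bounded by $CH$. At every point,
$$
\Big(\frac1M\sum_m\big(|\Phi_m-\Phi_0|+\|\nabla\Phi_m-\nabla\Phi_0\|\big)^2\Big)^{1/2}\le C\kappa_0,
$$
where
$$
\kappa_0=a_1\max_m\|\phi_m^1\|+\sum_{i=1}^Ha_i\sqrt{Z_i/M}.
$$

*Proof.* For $i\ge2$, on the support of $\chi_{m,i}$ we have
$$
\|v_i\|\ge a_{i-1}/40,\qquad\|\nabla\chi_{m,i}\|\le C/\|v_i\|,\qquad\|\nabla^2\chi_{m,i}\|\le C/\|v_i\|^2 .
$$
Let $\delta=\hat z-(z_1,\dots,z_H,k)$ and $a_{H+1}=1/80$. For $2\le i\le H$ we have $|\langle\phi_m^i,w_i\rangle|\le\|v_i\|$, so the product rule gives
$$
|\delta_i|+\|\nabla\delta_i\|\le Ca_i\mathbf 1[\chi_{m,i}\ne0],\qquad\|\nabla^2\delta_i\|\le C .
$$
The same bounds hold for $i=H+1$, because $a_H$ is a constant and $|k|<40$. The function $\delta_1$ is linear, with $|\delta_1|+\|\nabla\delta_1\|\le Ca_1\|\phi_m^1\|$.

The chain rule gives the first claim. It also bounds $|\Phi_m-\Phi_0|+\|\nabla\Phi_m-\nabla\Phi_0\|$ by $C\sum_i(|\delta_i|+\|\nabla\delta_i\|)$.

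For $i\ge2$, a nonzero gate requires $\|\hat\Pi_m^iv_i\|^2>\|v_i\|^2/4$. This holds for at most $4\max\{Z_{i-1},Z_i\}$ workers, where $Z_{H+1}=0$. Minkowski's inequality gives the second claim. ∎

Call a subspace $S\subseteq\mathbb R\times W_i$ *marked by $m$* if every $(z,w)\in S$ satisfies $\Pi_m^iw=w$ and $\|w\|\ge a_i|z|/2$.

**Lemma 6.** Suppose each $y_i$ is within $a_i/200$ of a subspace marked by $m$. Then $\partial_k\Phi_m=0$, and $\nabla_{y_i}\Phi_m$ is a multiple of $(1,a_i\phi_m^i)$ for each $i$.

*Proof.* Let bars denote projections onto the marked subspaces. Suppose $i\ge2$ and $\partial_if(\hat z)\ne0$. Then $\hat z_j>1/2$ for some $j\in\{i-1,i\}$ with $j\le H$. Hence $z_j>1/4$ and $\bar z_j>1/5$.

It follows that $\|\bar v_i\|\ge a_{i-1}/10$. Also $\hat\Pi_m^i\bar v_i=\bar v_i$ and $\|v_i-\bar v_i\|\le3a_{i-1}/200$. Therefore
$$
\|v_i\|>a_{i-1}/20,\qquad\|v_i-\hat\Pi_m^iv_i\|\le\|v_i\|/5 .
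$$
So $\chi_{m,i}=1$ in a neighborhood of the point. In $\nabla\Phi_m=\sum_i\partial_if(\hat z)\nabla\hat z_i$, every term with $i\le H$ is thus a multiple of $(1,a_i\phi_m^i)$ in the variable $y_i$. The last term vanishes. ∎

#### 3) The objectives and oracles

Take $P$ copies $(y_e,k_e)$ of the lock variables, and put $k_0=4$. For $m=0,1,\dots,M$, define
$$
\alpha_e=\Gamma(k_{e-1}/4)\Big[1-\Gamma\Big(\sum_{j\ge e}\Gamma(k_j/2)^2\Big)\Big],\qquad
h_m=\sum_{e=1}^P\big[\alpha_e\Phi_m(y_e,k_e)-A_1k_e\Gamma(k_e)\big].
$$
If $\alpha_e\ne0$, then $k_{e-1}>2$ and $k_j<2$ for all $j\ge e$. Where $\alpha_e=0$, all its derivatives vanish. Thus *at most one lock is active at any point*.

The first two derivatives of $\alpha_e$ are bounded by $C$. Indeed, the inner sum has a bounded diagonal Hessian, and its gradient is bounded wherever the sum is at most one.

Split $x\in\mathbb R^d$ into *registers*: $x^{(1)},\dots,x^{(H)}$ of dimension $\lfloor d/(2H)\rfloor$, and $x'_1,\dots,x'_P$ of dimension $\lfloor d/(2P)\rfloor$. Remaining coordinates are unused. Let $\varrho$ be a smooth radial map that is the identity on the ball of radius $20$, has $\|\varrho\|\le30$, and has first two derivatives bounded by $C$. Substitute
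$$
y_{e,i}=U_{e,i}^\top\varrho(x^{(i)}),\qquad k_e=U_e'^\top\varrho(x'_e).
$$
All matrix entries are independent centered Gaussians, with variance one over the dimension of the register. All locks share the first $H$ registers. This is why a hidden direction occupies about $d/H$ coordinates, however many locks there are.

Call the matrices *regular* if all their singular values lie in $[0.9,1.1]$. In that case the lock variables stay in their domain, and we set
$$
\hat F_m(x)=h_m+A_2\sum_{\text{registers }x^\bullet}(\|x^\bullet\|-10)_+^2 .
$$
Here $A_1$ is a sufficiently large constant times $H$, and $A_2$ is a sufficiently large constant times $A_1$.

**Lemma 7.** For regular matrices, each $\hat F_m$ has a $CH$-Lipschitz gradient and satisfies $\hat F_m(0)-\inf\hat F_m\le CHP$. At every point,
$$
\frac1M\sum_{m=1}^M\|\nabla\hat F_m-\nabla\hat F_0\|^2\le C\kappa_0^2 .
$$
If $k_P<1$, then $\|\nabla\hat F_0\|\ge0.8$.

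*Proof.* Only one lock is active, and the other terms are separable over registers. The first three claims therefore follow from Lemma 5.

For the last claim, we first find a scalar variable of value at most $4$ in which $h_0$ has derivative $-\gamma$, with $1\le\gamma\le CA_1$.

- If some key lies in $[1,4]$, it has this property by the choice of $A_1$.
- Otherwise, let $e-1$ be the last index with $k_{e-1}\ge4$. Then $e\le P$ and $\alpha_e=1$ near the point. Take the first of $z_{e,1},\dots,z_{e,H},k_e$ that is below one.

This variable equals $\langle u,\varrho(x^\bullet)\rangle$ for a register $x^\bullet$ and a column $u$ with $0.9\le\|u\|\le1.1$. No other variable contributes to the gradient of $h_0$ in this register.

If $\|x^\bullet\|\ge20$, the gradient of the penalty dominates, by the choice of $A_2$. Otherwise the gradient in this register is $-\gamma u+\mu x^\bullet$ with $\mu\ge0$. If $\mu=0$, its norm is at least $0.9$. If $\mu>0$, then $\|x^\bullet\|>10$, so the cosine between $u$ and $x^\bullet$ is at most $4/9$. The norm is then at least $0.9\sqrt{1-16/81}>0.8$. ∎

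In the *exact* variant, the oracle returns $\nabla\hat F_m$.

We also need two *noisy* variants. In both, replace $W_1$ by the space of $M\times100Q^2$ arrays. Let $\Pi_m^1$ keep row $m$, and put $\phi_m^1=0$ and $Z_1=1$. A seed $\xi$ of worker $m$ is $\varsigma$ times a uniformly random signed basis vector of row $m$. Before applying the chain rule, the oracle adds $(\partial h_m/\partial z_{e,1})\,\xi$ to the $w_{e,1}$-component of $\nabla h_m$, for each $e$. This oracle is unbiased. Its variance is at most $C\varsigma^2$, since only one lock is active. The variants are:

- **(N1)** Stage 1 is narrow, and $\varsigma^2=K(R+1)a_1^2$.
- **(N2)** $H=1$, the stage is wide, and $\varsigma^2=200^2K(R+1)V(R)$. All workers use $\Phi_0$ in place of $\Phi_m$, so Lemma 7 holds with $\kappa_0=0$.

#### 4) What the workers can learn

For a call $q$ by worker $m$, put $u_{q,i}=(1,a_i\phi_m^i)$. In the noisy variants, put $u_{q,1}=(1,\xi_q)$ instead. Let
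$$
S_{m,e,i}=\operatorname{span}\{u_{q,i}:q\text{ is a call in epoch }e\text{ by a worker in }\mathcal B(m,R_i)\}.
$$
A query of worker $m$ in epoch $e$ is *confined* if
$$
\operatorname{dist}(y_{e,i},S_{m,e,i})\le a_i/200\ \text{ for all }i,\qquad|k_j|\le1/4\ \text{ for all }j\ge e .
$$

**Lemma 8.** There is an absolute $c_2>0$ with the following property. Suppose that $d\ge(2^HQ)^C$ and that every narrow stage satisfies
$$
DRB\le c_2a_i^2d/H. \tag{3}
$$
Then, for any algorithm, with probability at least $0.9$ the matrices are regular and all $Q$ queries are confined.

*Proof.* By the standard singular value bounds for Gaussian matrices, the matrices are regular with probability at least $0.99$. In the noisy variants, the seeds are mutually orthogonal with probability at least $0.99$. Fix such seeds, and fix the algorithm's coins.

*Responses to confined queries.* If $(z,w)$ lies in the span of $Q_0$ vectors $(1,\xi_q)$, Cauchy–Schwarz gives
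$$
\|w\|\ge\varsigma|z|/\sqrt{Q_0}. \tag{4}
$$
Lemma 4 and (4) show that $S_{m,e,i}$ is marked by $m$ in the exact variant and in (N1). Lemma 6 therefore applies to lock $e$ at a confined query. In (N2), (4) gives $|\bar z_{e,1}|\le40/200$. Hence $z_{e,1}<1/2$, and the conclusion of Lemma 6 holds directly.

At a confined query, later locks are inactive. The functions $\alpha_j$ and the key terms have zero derivative in $k_e,\dots,k_P$. Before the chain rule is applied, the response to a confined call $q$ thus satisfies the following linear constraints:

- its components in $k_j$ for $j\ge e$, and in $y_j$ for $j>e$, vanish;
- its component in $y_{e,i}$ is a multiple of $u_{q,i}$.

Define an *ideal run* by projecting every response onto these constraints before the chain rule. If the lock variables are outside their domain, use zero. By induction over the calls, the real and ideal runs coincide when the matrices are regular and all ideal queries are confined. It remains to study the ideal run.

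*A Gaussian estimate.* Let $U$ be an $n'\times p$ matrix with independent $\mathcal N(0,1/n')$ entries, and let $S\subseteq\mathbb R^p$ be a fixed subspace. Consider a deterministic procedure that knows $U|_S$. It adaptively chooses at most $Q$ vectors $v$ of norm at most $30$, and learns $U^\top v$ for each. We claim that
$$
\Pr\big[\max_v\operatorname{dist}(U^\top v,S)>\eta\big]\le2^{Qp}\exp(-n'\eta^2/3600). \tag{5}
$$
To see this, let $G$ be $U^\top$ followed by projection onto $S^\perp$. It is independent of $U|_S$. Apply Gram–Schmidt to the chosen vectors. Given the past, the image under $G$ of each new orthonormal vector is a fresh Gaussian vector of variance $1/n'$ per coordinate. So $\max_v\|Gv\|^2$ is stochastically at most $900X/n'$, where $X$ is chi-square with $Qp$ degrees of freedom. Now (5) follows from $\mathbb Ee^{X/4}=2^{Qp/2}$.

*Applications.* In each application, we condition on all matrices except one.

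1. *Keys.* The ideal run through epoch $j$ uses $U'_j$ only through products $U_j'^\top v$. Apply (5) with $S=\{0\}$ and $\eta=1/4$.
2. *Wide stages.* Fix $m,e,i$. Simulate all earlier epochs, the calls of $m$ in epoch $e$, and the calls of that epoch that can influence them. Only $R$ exchanges separate the calls of an epoch, so the latter calls are made in $\mathcal B(m,R)$. The simulation needs only $U_{e,i}$ restricted to $S_{m,e,i}$, and products $U_{e,i}^\top v$. Apply (5) with $\eta=a_i/200$.
3. *Narrow stages.* Fix $m,e,i$. Also fix one of the at most $2^{DRB}$ strings that $m$ could receive in those $R$ exchanges. Simulate all earlier epochs, and then worker $m$ alone with that incoming string. This again needs only $U_{e,i}$ restricted to $S_{m,e,i}$, and products $U_{e,i}^\top v$. One of the strings reproduces the queries of $m$ in the ideal run. Apply (5) with $\eta=a_i/200$, and take a union bound over the strings. For small $c_2$, condition (3) shows that this uses at most half of the exponent.

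In every application, $p\le CMQ^2$ and $n'\eta^2\ge cd/(4^HHP)$. There are at most $P+MPH$ applications. By the assumption on $d$, their total failure probability is at most $0.01$. ∎

#### 5) Scaling and choice of parameters

Let $L_0=CH$ be the Lipschitz constant in Lemma 7, and define
$$
F_m(x)=\frac{16\epsilon^2L_0}{L}\,\hat F_m\Big(\frac{Lx}{4\epsilon L_0}\Big),\qquad P=\lfloor cT/H^2\rfloor\ge1 .
$$
This multiplies gradients by $4\epsilon$, and we scale the oracles accordingly. Suppose that
$$
\kappa_0^2\le c_3\min\{1,\beta\},\qquad\varsigma^2\le c_3K\nu \tag{6}
$$
for a small absolute $c_3$, where $\varsigma=0$ in the exact variant. The mean squared deviation about the average is at most that about $\nabla\hat F_0$. Hence Lemma 7 shows that Assumption 1 holds. It also shows that $\|\nabla F\|\ge2\epsilon$ whenever $k_P<1$.

Treat a point announced before round $P(R+1)$ as the next query of the announcing worker. By Lemma 8 and averaging, there are fixed regular matrices for which all queries are confined with probability at least $0.9$. A correct algorithm has $\|\nabla F(\hat x)\|<2\epsilon$ with probability at least $3/4$. It therefore runs for at least $P(R+1)$ rounds with probability at least $0.65$. Thus (3), (6) and the dimension condition imply
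$$
N^*\ge cT(R+1)/\lambda^2. \tag{7}
$$

Now put
$$
\beta'=c_0\min\{1,\beta\},\qquad r=\tau(\beta')-1,\qquad R=\Big\lfloor\frac{c_1r}{D\lambda}\Big\rfloor,
$$
where $c_0$ and $c_1\le1/9$ are small enough in terms of $c_2,c_3$. The hypotheses of Theorem 3 give $\beta'M\ge1$. Since $r\le M+\nu+\omega$ and $2^H\le2(M+\omega)$, they also give the dimension condition of Lemma 8. Note that $9\lambda R\le r$.

If $R\ge1$, then $R+1\le2c_1r$, and one of the conditions (2) fails at $r$ for $\beta'$. The following cases are therefore exhaustive.

*Case 1: $R=0$, or (a) fails.* Use the exact variant with $H=\lambda$ and all stages wide. Then $Z_i\le\beta'M$ and $a_1\le1/M$, so $\kappa_0^2\le C\beta'$. There are no narrow stages.

*Case 2: $R\ge1$ and (b) fails.* Use (N2). Then $\varsigma^2\le Cc_1KrV(r)\le Cc_1K\nu$. Again there are no narrow stages.

In the remaining cases, $R\ge1$ and (c) fails. Thus $r<\omega$ and $r/\omega<\beta'M/V(r)+\nu/r$. Every stage with $4^{i-H}\ge r/\omega$ satisfies (3), because
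$$
DRB\le\frac{c_1}{\lambda}\cdot\frac r\omega\,d\le160^2c_1\frac{a_i^2d}{H}.
$$

*Case 3: $r/\omega<2\beta'M/V(r)$.* Use the exact variant with $H=\lambda$. Make stage $i$ narrow exactly when $4^{i-H}\ge r/\omega$. Narrow stages have $Z_i=1$. Wide stages have $Z_i\le V(r)$, and their amplitudes $a_i$ sum to at most $\sqrt{r/\omega}$. Hence
$$
\kappa_0^2\le C\Big(\frac1M+\frac{r}{\omega}\cdot\frac{V(r)}M\Big)\le C\beta' .
$$

*Case 4: $r/\omega<2\nu/r$.* Use (N1) with $H=1+\lfloor\log_4(\omega/r)\rfloor\le\lambda$ and all stages narrow. Then $r/\omega\le4^{1-H}<4r/\omega$, so (3) holds. Moreover,
$$
\kappa_0^2\le C/M\le C\beta',\qquad\varsigma^2\le K(R+1)\frac r\omega\le4c_1K\nu .
$$

In each case, (3) and (6) hold. Since $R+1\ge c\,\tau(\beta')/(D\lambda)$, inequality (7) proves the lower bound. ∎
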